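# Learning-to-Learn without a Bias: Matching Bounds for Stochastic Gradient Descent Run Across Tasks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much is gained by learning a bias vector across linear prediction tasks with a convex Lipschitz loss. Consider $T$ tasks of $n$ points each, whose weight vectors have variance $V^2$ and a mean of norm $M$. Denevi, Ciliberto, Grazzi and Pontil obtain an excess transfer risk of order $V\sqrt{\log n/n}+M/\sqrt T$ by learning the bias of regularized Stochastic Gradient Descent (SGD). We show that the meta-algorithm can be dropped. A single run of constant-step SGD, which is not told when the task changes, achieves the better order
$$V\sqrt{\min\{T,\log n\}/n}+M/\sqrt{nT}.$$
Our main result is a matching lower bound, valid for all $n,T,V,M$ and for every schedule of step sizes and averaging weights. It rests on two planar tasks that drive the iterates to a distance of order $V\log n$ from both minimizers. Consequently, with many tasks, the best meta-learner improves on plain SGD in the worst case by a factor of order exactly $\sqrt{\log n}$. The method of Denevi et al. does not gain this factor: even with the best bias, their fixed-bias bound can be improved asymptotically by $2\sqrt2$ and no more.

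## 1 Introduction

Learning-to-learn (LTL) [1] uses past tasks to choose an algorithm for future ones. A basic model of relatedness is that the weight vectors of the tasks are concentrated around an unknown mean. Denevi, Ciliberto, Grazzi and Pontil [4] treat this model with two nested online procedures. An inner SGD solves each task while being pulled towards a bias vector, and an outer SGD moves the bias after each task. As the number of tasks grows, their bound comes to depend on the standard deviation $V$ of the weight vectors and not on the norm $M$ of their mean. When $V\ll M$, this is a large gain over learning each task from scratch.

There is a simpler way to pass information between tasks, which is never to restart SGD. We call it *continual SGD*. It has no bias, no regularizer and no outer step size. It is not evident that it can profit from a small variance. Without curvature, an iterate with small risk may be far from the minimizer of the current task, and hence a poor starting point for the next one. The classical tracking bound for gradient descent reflects this, since its dependence on $M$ persists however many tasks are seen.

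In this work we determine the worst-case risk of continual SGD up to absolute constants. We use it to measure how far the guarantees of [4] can be improved and how much of them is due to meta-learning.

**Contributions.** First, we prove that continual SGD with a constant step matches the variance term of [4] up to a constant, and improves the other term by a factor $\sqrt n$. Neither curvature nor independence between tasks is needed. Second, and mainly, we prove that no schedule of step sizes and averaging weights improves this rate, in any regime of the parameters. Third, we find the exact asymptotic worst-case risk of the inner algorithm of [4] with the best bias. It follows that the worst-case risk of their method is never smaller than that of continual SGD by more than a constant factor. Finally, an example shows that continual SGD does not adapt at all if the points of each task arrive in an adversarial order.

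The rates are as follows, for unit input radius and unit Lipschitz constant.

| Method | Worst-case excess risk | Reference |
|---|---|---|
| Regularized SGD, learned bias | $O(V\sqrt{\log n/n}+M/\sqrt T)$ | [4] |
| Regularized SGD, best bias | $(1+o(1))\,V\sqrt{\log n/(2n)}$ | Thm. 2 |
| Continual SGD, projected on a set of diameter $D\ge M$ | $O(\sqrt{DV/n}+D/\sqrt{nT})$ | from [16] |
| Continual SGD, best schedule | $\Theta(V\sqrt{\min\{T,\log n\}/n}+M/\sqrt{nT})$ | Thms. 4, 8 |
| Best learner | $\Theta(V/\sqrt n+M/\sqrt{nT})$ | standard, Prop. 1 |

**Paper Organization.** Sec. 2 fixes the setting and recalls the minimax rate. Sec. 3 gives the exact limit of biased regularization. Sec. 4 introduces continual SGD and bounds its risk, and Sec. 5 proves the matching lower bound. Sec. 6 treats adversarial order, and Sec. 7 lists open questions.

**Previous Work.** Online algorithms that exploit a common mean go back to the use in [2] of the multitask regularizer of [7]. Parameter-free versions are given in [5]. These methods keep a shared vector and a task-specific one, as does Reptile [12]. Khodak, Balcan and Talwalkar [9] observe that starting each task at the exact minimizer of the previous one is within a constant of their meta-learner. Their guarantees for methods that use the last iterate instead of the minimizer assume quadratic growth.

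The closest analysis of a single SGD run is that of Eichner et al. [6]. They also average the iterates separately within blocks of identically distributed data, but compare the result with one vector common to all blocks. We compare it with each task's own minimizer. The tracking bound of Zinkevich [16] allows this comparison through the path length of the minimizers, and gives the third row of the table. Bounds that adapt to the spread of the comparators without knowing the change points, up to logarithms, are obtained in [15] by combining learners at many time scales. Other tracking results for SGD assume strong convexity [3] or a solution common to all tasks [8]. The logarithmic obstruction for step-size schedules in [11] concerns the last iterate on a single objective with an unknown horizon. In our lower bound the horizon is known and averaging is allowed.

We borrow three ideas. The use of an earlier iterate as a comparator comes from the last-iterate literature [14]. The fact that successive projections can rotate a vector with little loss of length is classical, see e.g. [10]. Thm. 2 builds on the observation of [13] that uniform averaging loses a logarithm on nonsmooth strongly convex objectives.

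## 2 Preliminaries

We write $[n]=\{1,\dots,n\}$ and $s_+=\max\{s,0\}$, and $\|\cdot\|$ is the Euclidean norm. A task is a distribution $\mu$ of pairs $(x,y)\in\mathbb R^d\times\mathbb R$. We adopt the assumptions of [4] with both constants normalized to one. For input radius $R$ and Lipschitz constant $L$, all our risk bounds are multiplied by $RL$.

**Assumption 1 (Bounded Inputs).** Every input satisfies $\|x\|\le1$.

**Assumption 2 (Lipschitz Loss).** For every $y$, the loss $\ell(\cdot,y)$ is nonnegative, convex and $1$-Lipschitz.

The upper bounds hold for every such loss and every dimension. The lower bounds use the absolute loss $\ell(\hat y,y)=|\hat y-y|$ in a dimension of our choice. They hold for any rule that selects the subgradient at a kink.

### 2.1 Learning-to-Learn

The risk of $w$ on a task $\mu$ is $\mathcal R_\mu(w)=\mathbb E_{(x,y)\sim\mu}\,\ell(\langle x,w\rangle,y)$. We assume that it is finite and attains its minimum. We let $w_\mu$ be the minimizer of least norm and put
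$$f_\mu(w)=\mathcal R_\mu(w)-\mathcal R_\mu(w_\mu)\ge0 .$$
An environment $\rho$ is a distribution over tasks, with mean weight vector $\mathsf m=\mathbb E_{\mu\sim\rho}\,w_\mu$. For $V>0$ and $M\ge0$, let $\mathcal P(V,M)$ be the class of environments with
$$\mathbb E_{\mu\sim\rho}\|w_\mu-\mathsf m\|^2\le V^2,\qquad \|\mathsf m\|\le M .$$
In the notation of [4], $V$ corresponds to $\sqrt2\,\mathrm{Var}_{\mathsf m}$.

Tasks $\mu_1,\dots,\mu_T$ are drawn independently from $\rho$, and task $t$ supplies $n$ independent points $(x_{t,k},y_{t,k})\sim\mu_t$. A learner outputs a vector $\bar w_t$ computed from the first $t$ datasets. Its *average excess risk* is
$$\mathcal E_{n,T}(\rho)=\frac1T\sum_{t=1}^T\varepsilon_t,\qquad \varepsilon_t=\mathbb E\,f_{\mu_t}(\bar w_t).$$
Task $t$ is independent of the state that the learner has reached before it. Thus $\mathcal E_{n,T}$ is also the excess transfer risk on a fresh task when the learner is restored to its state at a uniformly random task boundary. This is the conversion used in [5, 9].

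### 2.2 The Minimax Rate

As a benchmark, consider Reptile with outer step $1/2$. It starts with $h_1=0$. On task $t$ it runs SGD with constant step $\eta$ from $w_{t,1}=h_t$, and then sets $h_{t+1}=(h_t+w_{t,n+1})/2$. This is online gradient descent with a multitask kernel as in [2, 7], and we claim no novelty for the next statement. A proof is in App. A.

**Proposition 1 (Minimax Rate).**

1. Every learner satisfies $\sup_{\rho\in\mathcal P(V,M)}\mathcal E_{n,T}(\rho)\ge\max\{V,M/\sqrt T\}/\sqrt{8n}$. The same holds with $\varepsilon_T$ in place of $\mathcal E_{n,T}$.
2. For arbitrary data and any vectors $h,u_1,\dots,u_T$, the Reptile iterates satisfy
$$\sum_{t,k}\big[\ell(\langle x_{t,k},w_{t,k}\rangle,y_{t,k})-\ell(\langle x_{t,k},u_t\rangle,y_{t,k})\big]\le\frac{\|h\|^2+\sum_t\|u_t-h\|^2}{\eta}+\frac{\eta nT}2 .$$
With the best $\eta$ and uniform averaging, $\mathcal E_{n,T}\le\sqrt{2(V^2+M^2/T)/n}$ on $\mathcal P(V,M)$.

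## 3 The Limit of Biased Regularization

The inner algorithm of [4] has a bias $h$ and a parameter $\lambda>0$. Writing $g_k$ for a subgradient at $w_k$ of the loss on the $k$-th point, it computes
$$w_1=h,\qquad w_{k+1}=w_k-\frac{g_k+\lambda(w_k-h)}{\lambda k},\qquad \bar w_{h,\lambda}=\frac1n\sum_{k=1}^nw_k. \tag{1}$$
With $h=\mathsf m$ and a tuned $\lambda$, its excess transfer risk is at most $2V\sqrt{(\log n+1)/n}$ [4, Sec. 4]. The following result, proved in App. B, gives the true worst case. The bias may be chosen with full knowledge of the environment.

**Theorem 2 (Exact Worst Case for the Best Bias).** As $n\to\infty$, uniformly in $V$ and $M$,
$$\inf_{\lambda>0}\ \sup_{\rho\in\mathcal P(V,M)}\ \inf_{h}\ \mathbb E\,f_\mu(\bar w_{h,\lambda})=(1+o(1))\,V\sqrt{\frac{\log n}{2n}} .$$
The expectation is over $\mu\sim\rho$ and $n$ points from $\mu$. The upper bound is attained with $h=\mathsf m$.

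The fixed-bias bound of [4] can therefore be divided asymptotically by $2\sqrt2$ and by nothing larger. Now fix $\lambda$ in advance and let any meta-algorithm select the bias in (1) from $T$ tasks. By Thm. 2, and by Prop. 1 applied with $T+1$ tasks, its worst-case excess transfer risk is at least of order
$$V\sqrt{\log(n+1)/n}+M/\sqrt{nT}.$$
We next show that this rate needs no meta-algorithm.

## 4 SGD Across Tasks

A *schedule* consists of step sizes $\eta_{t,k}\ge0$ and averaging weights $\alpha_{t,k}\ge0$ with $\sum_{k=1}^{n+1}\alpha_{t,k}=1$. It may depend on $n,T,V,M$ in any way, but not on the data. This covers constant, decaying and restarted step sizes, combined with uniform averaging, tail averaging or the last iterate.

> **Algorithm 1: Continual SGD**
>
> **Input** a schedule $(\eta,\alpha)$
>
> **Initialization** $h_1=0$
>
> **For** $t=1$ to $T$
>
> - Set $w_{t,1}=h_t$
> - For $k=1$ to $n$, take $g_{t,k}\in x_{t,k}\,\partial\ell(\langle x_{t,k},w_{t,k}\rangle,y_{t,k})$ and set $w_{t,k+1}=w_{t,k}-\eta_{t,k}g_{t,k}$
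> - Output $\bar w_t=\sum_k\alpha_{t,k}w_{t,k}$ and write $h_{t+1}=w_{t,n+1}$

Here $h_t$ is only a name for the current iterate. With a constant step, the updates make no use of the task boundaries.

The analysis rests on the fact that SGD cannot travel far during a task without accumulating excess risk.

**Lemma 3 (Displacement within a Task).** Run $n$ steps of SGD with constant step $\eta$ on a task $\mu$, from a square-integrable point $w_1$ independent of its data. Let $X=\eta\sum_{k=1}^n\mathbb E f_\mu(w_k)$. Then
$$\mathbb E\|w_{n+1}-w_1\|^2\le3\log_2(n+1)\,(2X+\eta^2n).$$

**Proof.** Put $b_i=2\eta\,\mathbb Ef_\mu(w_i)+\eta^2$. For $k\ge i$, the vectors $w_i$ and $w_k$ are independent of the $k$-th point. By convexity and $f_\mu\ge0$,
$$\mathbb E\|w_{k+1}-w_i\|^2-\mathbb E\|w_k-w_i\|^2\le2\eta\,\mathbb E[f_\mu(w_i)-f_\mu(w_k)]+\eta^2\le b_i .$$
Hence $\mathbb E\|w_k-w_i\|^2\le(k-i)b_i$.

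Let $K=\lfloor\log_2(n+1)\rfloor$. For $0\le j<K$, let $k_j$ minimize $b_i$ over the block $I_j=\{2^j,\dots,2^{j+1}-1\}\subseteq[n]$, and put $k_K=n+1$. Then $k_0=1$ and $0<k_{j+1}-k_j\le3\cdot2^j$, so
$$\mathbb E\|w_{k_{j+1}}-w_{k_j}\|^2\le3\cdot2^jb_{k_j}\le3\sum_{i\in I_j}b_i .$$
By Cauchy–Schwarz, $\mathbb E\|w_{n+1}-w_1\|^2\le3K\sum_{i=1}^nb_i$, which gives the claim. ∎

From now on, let
$$\Lambda=\min\{T,\log_2(n+1)\}.$$

**Theorem 4 (Excess Risk Bound for Continual SGD).** Fix any tasks $\mu_1,\dots,\mu_T$ and any minimizers $u_t$ of their risks. For every $h\in\mathbb R^d$, Alg. 1 with constant step $\eta>0$ satisfies
$$\frac1{nT}\sum_{t=1}^T\sum_{k=1}^n\mathbb Ef_{\mu_t}(w_{t,k})\le\frac{\|h\|^2+8\Lambda\sum_t\|u_t-h\|^2}{\eta nT}+\frac{3\eta}2. \tag{2}$$
In particular, take $\eta^2=2(8\Lambda V^2+M^2/T)/(3n)$ and $\bar w_t=\frac1n\sum_{k=1}^nw_{t,k}$. Then, for every $\rho\in\mathcal P(V,M)$,
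$$\mathcal E_{n,T}(\rho)\le7\,V\sqrt{\frac\Lambda n}+\frac52\,\frac M{\sqrt{nT}} .$$

**Proof.** Put $X_t=\eta\sum_{k=1}^n\mathbb Ef_{\mu_t}(w_{t,k})$, $r_t=\|u_t-h\|$ and $A_t^2=\mathbb E\|h_t-h\|^2$. The usual one-step inequality with comparator $u_t$, summed over task $t$, gives
$$2X_t\le\mathbb E\|h_t-u_t\|^2-\mathbb E\|h_{t+1}-u_t\|^2+\eta^2n .$$
Expanding both squares around $h$, we obtain
$$2X_t\le A_t^2-A_{t+1}^2+\eta^2n+2\,\mathbb E\langle h_{t+1}-h_t,u_t-h\rangle. \tag{3}$$
We bound the last term in two ways.

By Lemma 3 and the AM–GM inequality, it is at most $X_t+\eta^2n/2+6\log_2(n+1)\,r_t^2$. Summing (3) over $t$ and using $A_1=\|h\|$ gives
$$\sum_tX_t\le\|h\|^2+\tfrac32\eta^2nT+6\log_2(n+1)\sum_tr_t^2. \tag{4}$$

The same term is also at most $4Ar_t$, where $A=\max_{t\le T+1}A_t$. Let $P=\sum_tr_t$ and $Q=\|h\|^2+\eta^2nT$. The partial sums of (3) show that both $A^2$ and $2\sum_tX_t$ are at most $Q+4AP$. Therefore
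$$4AP\le A^2/2+8P^2\le Q/2+2AP+8P^2,$$
so $4AP\le Q+16P^2$. It follows that
$$\sum_tX_t\le Q+8P^2\le\|h\|^2+\eta^2nT+8T\sum_tr_t^2. \tag{5}$$

The smaller of (4) and (5) gives (2). For the second claim, condition on the tasks, take $h=\mathsf m$ and $u_t=w_{\mu_t}$, and apply Jensen's inequality. This yields $\mathcal E_{n,T}\le\sqrt{6(8\Lambda V^2+M^2/T)/n}$. ∎

The derivation of (4) also covers tasks of unequal lengths $n_t$. In that case $nT$ becomes $\sum_tn_t$, and the last term becomes $6\sum_t\log_2(n_t+1)\,r_t^2$.

## 5 A Lower Bound for Every Schedule

The logarithm in Thm. 4 comes from a dyadic decomposition, so one might expect a finer analysis or a better schedule to remove it. In this section we show that neither can. Fix a schedule, and put
$$\tau_t=\sum_{k=1}^n\eta_{t,k},\qquad \varepsilon=\sup_{\rho\in\mathcal P(V,M)}\mathcal E_{n,T}(\rho).$$
We may assume that $\varepsilon$ is finite. Each environment in this section is uniform on two tasks with opposite minimizers of norm at most $V$. It therefore belongs to $\mathcal P(V,0)\subseteq\mathcal P(V,M)$.

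### 5.1 Restrictions on the Step Sizes

**Lemma 5 (Steps Are Neither Too Small nor Too Large).**

1. For every $\tau\ge V/2$, at most $4\tau\varepsilon T/V^2$ indices $t$ have $\tau_t<\tau$.
2. We have $\sum_{t<T}\tau_t\le16\,nT\varepsilon$.

**Proof.** For the first claim, let $d=1$ and $p=V/(2\tau)\le1$. The task with sign $\sigma=\pm1$ has $x=p$ and $y=\sigma pV$, so its excess risk is $p|w-\sigma V|$. The sign of task $t$ is independent of $h_t$, so $\mathbb E|h_t-\sigma V|\ge V$. Moreover, $|\bar w_t-h_t|\le p\tau_t$. If $\tau_t<\tau$, then $\varepsilon_t\ge p(V-p\tau)=V^2/(4\tau)$. The claim follows from $\sum_t\varepsilon_t\le T\varepsilon$.

For the second claim, let $d=2n$. The task with sign $\sigma$ has $x$ uniform on the standard basis and $y=\sigma\zeta$. We choose $\zeta\in(0,V/\sqrt d]$ outside the finite set of sums $\sum_{t,k}s_{t,k}\eta_{t,k}$ with $s_{t,k}\in\{-1,0,1\}$. By induction, no coordinate of an iterate ever equals $\pm\zeta$, and each step changes the sampled coordinate by exactly $\pm\eta_{t,k}$.

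A given coordinate is left untouched during task $t$ with probability at least $1/2$, independently of $h_t$. On that coordinate $\bar w_t$ agrees with $h_t$. Thus
$$\varepsilon_t\ge\tfrac12\big(\mathbb E\|h_t\|_1/d-\zeta\big).$$
With probability at least $1/2$, the coordinate sampled at step $k$ is sampled at no other step of task $t$. In that case its absolute values in $h_t$ and $h_{t+1}$ add up to at least $\eta_{t,k}$. Hence $\mathbb E\|h_t\|_1+\mathbb E\|h_{t+1}\|_1\ge\tau_t/2$, and so
$$\varepsilon_t+\varepsilon_{t+1}\ge\tau_t/(8n)-\zeta\qquad\text{for }t<T.$$
Sum over $t<T$ and let $\zeta\to0$. ∎

### 5.2 The Hard Environment

The construction is planar and has two parameters, an integer $J\ge10$ and a number $a\in(0,1/2]$. Set
$$\delta=\frac\pi{2J},\qquad e_i=(\cos i\delta,\sin i\delta),\qquad \nu=\frac V{\sqrt2},\qquad v=(-\nu,\nu).$$
Thus $e_0$ and $e_J$ are the two coordinate vectors. For $0\le j<J$, define
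$$c_j=e_{J+j-1},\qquad p_j=3^{-(j+1)}.$$
Let $p_*=1-\sum_jp_j>1/2$, and fix a number $B>V+\sum_t\tau_t$. The task $\mu_+$ generates a point as follows.

- With probability $p_j$, the input is $c_j$. The label is $\langle c_j,v\rangle$ or $B$, with probability $1/2$ each.
- With probability $p_*$, the input is $x=(a/p_*)e_J$ and the label is $\langle x,v\rangle$.

For $y<B$ we have $\frac12(|s-y|+|s-B|)=\frac12(B-y)+(y-s)_++(s-B)_+$. Writing $z=w-v$, it follows that
$$f_{\mu_+}(w)=\sum_{j=0}^{J-1}p_j\big[(-\langle c_j,z\rangle)_++(\langle c_j,w\rangle-B)_+\big]+a\,|\langle e_J,z\rangle|. \tag{6}$$
This vanishes only at $w=v$. Indeed, the last term forces the second coordinate of $z$ to be zero. The terms with $c_0=(\sin\delta,\cos\delta)$ and $c_2=(-\sin\delta,\cos\delta)$ then force the first coordinate to be zero.

The task $\mu_-$ is obtained by swapping the two coordinates of the inputs, and its minimizer is $-v$. The hard environment is uniform on $\{\mu_+,\mu_-\}$.

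All iterates have norm less than $B$. On $\mu_+$, a step of size $\eta$ from $z$ to $z'$ therefore has conditional mean
$$\mathbb E[z'-z]=\eta\Big(\sum_jp_j\chi_jc_j+\omega e_J\Big), \tag{7}$$
where $|\omega|\le a$, $\chi_j\in[0,1]$, and $\chi_j=1$ whenever $\langle c_j,z\rangle<0$.

The idea behind the construction is as follows. The task $\mu_+$ pushes the iterate into $J$ half-planes whose boundaries fan out from $v$. Their probabilities decrease geometrically, so SGD meets them roughly in order. The iterate makes a quarter turn around $v$ and loses only a fraction $O(1/J)$ of its radius. The task $\mu_-$ turns it back around $-v$. Because the two centers differ, each turn adds a distance of order $V$, and gain and loss balance at distance $VJ$. The last term of (6) converts this distance into risk. The rarest input must appear within a task, which limits $J$ to order $\log n$.

### 5.3 A Potential Function

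We make this argument rigorous with a potential that is a maximum of linear functions. It can be analyzed through the mean step (7) alone, whatever the step sizes. Let
$$\beta=\frac{\cos\delta}{\cos2\delta},\qquad \kappa=\beta^J-1,\qquad \varphi(s)=s+\kappa s_+=\max\{s,\beta^Js\},$$
and define
$$\Phi(z)=\max_{0\le i\le J}\langle z,e_i\rangle,\qquad \Psi(z)=\max\Big\{\varphi(\langle z,e_J\rangle),\ \max_{0\le i<J}\beta^i\langle z,e_i\rangle\Big\}.$$
The function $\Phi$ is convex and invariant under swapping the coordinates.

For $J\ge10$ we have $0<\beta-1\le\frac32\delta^2/\cos2\delta\le4/J^2$. Hence
$$\kappa\le e^{4/J}-1\le5/J\le1/2,$$
and $\varphi$ is convex with slopes in $[1,3/2]$. Let $F=\{z:\Psi(z)=\varphi(\langle z,e_J\rangle)\}$, which we regard as the set where the turn is complete. Finally, put $q=3^{-J}/J$.

**Lemma 6 (Drift in One Step).** We have $\Phi\le\Psi\le\varphi\circ\Phi$. Moreover, a step of size $\eta$ on $\mu_+$ from $z$ to $z'$ satisfies, conditionally on the past,

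1. $\mathbb E\langle z',e_J\rangle\ge\langle z,e_J\rangle-a\eta$ for every $z$;
2. $\mathbb E\Psi(z')\ge\Psi(z)+(q-\frac32a)\eta$ for every $z\notin F$.

**Proof.** Each linear piece of $\Psi$ has the form $c\langle z,e_i\rangle$ with $1\le c\le\beta^J$, so $\Psi\le\varphi\circ\Phi$. If $\Phi(z)\ge0$, then clearly $\Psi(z)\ge\Phi(z)$. If $\Phi(z)<0$, both coordinates of $z$ are negative. Since $\cos i\delta+\sin i\delta\ge1$, $\Phi(z)$ is then the larger coordinate, and both coordinates are pieces of $\Psi$.

Claim 1 follows from (7), because $\langle c_j,e_J\rangle=\cos((j-1)\delta)\ge0$.

For claim 2, let $i<J$ be the largest index with $\Psi(z)=\beta^i\langle z,e_i\rangle$. Then $\beta\langle z,e_{i+1}\rangle<\langle z,e_i\rangle$, where for $i=J-1$ we use $z\notin F$. We also have the identity
$$\sin\delta\cdot c_i=\cos\delta\cdot e_{i+1}-\cos2\delta\cdot e_i,$$
which is immediate for $i=0$ and follows for all $i$ by rotation. It gives $\langle c_i,z\rangle<0$, so $\chi_i=1$.

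Next, $\langle c_j,e_i\rangle=\sin((i-j+1)\delta)$. This is nonnegative for $j\le i+1$, equals $\sin\delta$ for $j=i$, and is at least $-l\sin\delta$ for $j=i+1+l$. Hence
$$\sum_jp_j\chi_j\langle c_j,e_i\rangle\ge p_i\sin\delta\Big(1-\sum_{l\ge1}l\,3^{-(l+1)}\Big)=\tfrac34p_i\sin\delta\ge q .$$
The last step uses $p_i\ge3^{-J}$ and $\sin\delta\ge4/(3J)$. Since $\Psi(z')\ge\beta^i\langle z',e_i\rangle$ and $1\le\beta^i\le3/2$, claim 2 follows from (7). ∎

Call an index $t$ *slow* if $\tau_t<2V/q$.

**Lemma 7 (Drift and Risk in One Task).** In the hard environment, let $Y_t=\mathbb E\,\Phi(h_t)_+$. For every $t\in[T]$,
$$\mathbb E\Phi(h_{t+1})+\kappa Y_{t+1}\ge\mathbb E\Phi(h_t)+\nu-\tfrac52\nu\,\mathbf 1\{t\text{ is slow}\}-\tfrac32a\tau_t, \tag{8}$$
$$\varepsilon_t\ge a\big(\tfrac12Y_t-\nu-a\tau_t\big). \tag{9}$$

**Proof.** Condition on the past and on $\mu_t=\mu_+$. Write $h=h_t$, $h'=h_{t+1}$ and $z_k=w_{t,k}-v$. Let $S$ be the first $k\in[n+1]$ with $z_k\in F$, and let $S=n+1$ if there is none. Let $G$ be the event $z_S\in F$.

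On $G^c$, all $n$ steps start outside $F$. By Lemma 6 and optional stopping,
$$\mathbb E\Psi(z_S)\ge\Phi(h-v)+q\tau_t\,\mathbb P(G^c)-\tfrac32a\,\mathbb E\sum_{k<S}\eta_{t,k}. \tag{10}$$

On $G$, we use $\Phi(h')\ge\langle h',e_J\rangle=\langle z_{n+1},e_J\rangle+\nu$. Let $\mathcal F_S$ denote the history up to time $S$. Jensen's inequality and claim 1 of Lemma 6 give
$$\mathbb E[\varphi(\Phi(h'))\mid\mathcal F_S]\ge\varphi\Big(\langle z_S,e_J\rangle-a\sum_{k\ge S}\eta_{t,k}\Big)+\nu\ge\Psi(z_S)+\nu-\tfrac32a\sum_{k\ge S}\eta_{t,k}.$$

On $G^c$, we have $S=n+1$. Since $|\langle v,e_i\rangle|\le\nu$ for $0\le i\le J$,
$$\varphi(\Phi(h'))\ge\varphi(\Phi(z_S)-\nu)\ge\Psi(z_S)-\tfrac32\nu .$$

Combining the two cases with (10), we get
$$\mathbb E\varphi(\Phi(h'))\ge\Phi(h-v)+\nu+\big(q\tau_t-\tfrac52\nu\big)\mathbb P(G^c)-\tfrac32a\tau_t .$$
The term containing $\mathbb P(G^c)$ is always at least $-\frac52\nu$. It is nonnegative when $t$ is not slow, because $2V>\frac52\nu$. By symmetry, the resulting bound also holds for $\mu_t=\mu_-$, with $\Phi(h+v)$ in place of $\Phi(h-v)$. Averaging over the two tasks and using the convexity of $\Phi$ proves (8).

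For (9), condition again on the past and on $\mu_t=\mu_+$. The averaging weights are deterministic, so claim 1 of Lemma 6 gives $\mathbb E\langle\bar w_t,e_J\rangle\ge\langle h,e_J\rangle-a\tau_t$. By (6) and $f_{\mu_+}\ge0$,
$$\mathbb Ef_{\mu_+}(\bar w_t)\ge a\big(\langle h,e_J\rangle_+-\nu-a\tau_t\big).$$
For $\mu_-$, the same holds with $e_0$ in place of $e_J$. Average the two bounds and use $\Phi(h)_+\le\langle h,e_0\rangle_++\langle h,e_J\rangle_+$. ∎

### 5.4 The Matching Lower Bound

**Theorem 8 (Excess Risk Lower Bound for Every Schedule).** For all $n,T\ge1$, $V>0$ and $M\ge0$, and for every schedule, Alg. 1 with the absolute loss satisfies
$$\sup_{\rho\in\mathcal P(V,M)}\mathcal E_{n,T}(\rho)\ge\frac1{600}\left(V\sqrt{\frac\Lambda n}+\frac M{\sqrt{nT}}\right).$$

**Proof.** By Prop. 1, $\varepsilon\ge\max\{V,M/\sqrt T\}/\sqrt{8n}$. It is therefore enough to prove that $\varepsilon\ge V\sqrt{\Lambda/n}/540$, and Prop. 1 already gives this when $\Lambda<500$.

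Suppose that $\Lambda\ge500$, and put $J=\lfloor\Lambda/5\rfloor$. Then
$$100\le J\le T,\qquad J\ge\Lambda/6,\qquad J^{3/2}3^J\le4^J\le(n+1)^{2/5}\le\sqrt n .$$
Since $220\sqrt6<540$, it suffices to derive a contradiction from
$$\varepsilon<\frac V{220}\sqrt{\frac Jn}. \tag{11}$$

*Choice of the environment.* By claim 1 of Lemma 5 with $\tau=2V/q$, and by (11), the number of slow indices is at most
$$\frac{8J3^J\varepsilon T}V\le\frac{8T}{220}\le\frac T{25}.$$
Set $a=\nu/(240\,n\varepsilon)$. We have $a\le1/2$ because $\varepsilon\ge V/\sqrt{8n}$. By claim 2 of Lemma 5,
$$a\sum_{t<T}\tau_t\le\frac{\nu T}{15}. \tag{12}$$
Consider the hard environment with these values of $J$ and $a$.

*The iterates move away.* Let $Y=\sum_{t<T}Y_t$. For $s<T$, sum (8) over $t<s$. Using $h_1=0$, the count of slow indices and (12), we obtain
$$Y_s+\kappa Y\ge\nu(s-1)-\frac{\nu T}{10}-\frac{\nu T}{10}.$$
Now sum over $s<T$. Since $T\ge500$,
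$$(1+\kappa T)\,Y\ge\nu(T-1)\Big(\frac{3T}{10}-1\Big)\ge\frac{\nu T^2}4 .$$
As $1+\kappa T\le6T/J$, it follows that $Y\ge\nu TJ/24$.

*Distance gives risk.* Sum (9) over $t<T$, and use (12) and $J\ge100$:
$$\varepsilon\ge a\nu\Big(\frac J{48}-\frac{16}{15}\Big)\ge\frac{a\nu J}{100}=\frac{V^2J}{48000\,n\varepsilon}.$$
This contradicts (11), because $220^2>48000$. ∎

Thms. 4 and 8 determine the worst-case risk of continual SGD for all values of the parameters:
$$\inf_{\text{schedules}}\ \sup_{\rho\in\mathcal P(V,M)}\mathcal E_{n,T}(\rho)=\Theta\left(V\sqrt{\frac{\min\{T,\log(n+1)\}}n}+\frac M{\sqrt{nT}}\right).$$
In particular, a constant step is optimal up to an absolute factor, and restarting the step size at task boundaries does not improve the rate. Once $T\ge\max\{\log n,M^2/V^2\}$, the ratio to the minimax rate of Prop. 1 is of order $\sqrt{\log n}$. We have not optimized the constants. With those above, the separation describes the order of growth and gives no numerical gap at practical sample sizes.

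The logarithm is present even for $M=0$. In that case the algorithm starts at the mean of the tasks, and resetting it to the origin before each task would give excess risk at most $V/\sqrt n$. The additional risk is therefore caused by carrying the iterate from one task to the next.

## 6 The Role of Random Sampling

Thm. 4 allows any sequence of tasks, but it needs independent points within each task. The regret bound of Prop. 1 needs neither kind of randomness. The next example shows that this difference is real. When the order of the points can be chosen, a rotation needs no rare inputs, and the gap grows from $\sqrt{\log n}$ to at least order $\sqrt n$.

**Proposition 9 (No Adaptation in Adversarial Order).** Let $\eta,V>0$ and $n,T\ge1$, and put $h=(0,-2\eta n)\in\mathbb R^2$. There are vectors $u_t\in\{h\pm(V,0)\}$ and unit inputs $x_{t,k}$, with labels $y_{t,k}=\langle x_{t,k},u_t\rangle$, on which Alg. 1 with constant step $\eta$ has absolute loss at least $V/\sqrt2$ at every step.

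**Proof.** We keep the iterates on the circle $h+2\eta n(\sin\theta,\cos\theta)$, starting from $\theta=0$. At the beginning of each task, put $\sigma=1$ if $\theta\le0$ and $\sigma=-1$ otherwise, and let $u_t=h+\sigma(V,0)$.

At the current iterate $w$, choose the unit input $x$ such that $w+\eta x$ is the point of the circle at distance $\eta$ in the direction of increasing $\sigma\theta$. Such a chord subtends an angle of at most $\pi/(4n)$, so $|\theta|\le\pi/4$ throughout. Hence $\langle x,u_t-h\rangle\ge V/\sqrt2$. Both ends of the chord lie on the circle, so $\langle x,w-h\rangle=-\eta/2$.

The residual $\langle x,u_t-w\rangle$ is therefore at least $V/\sqrt2$. In particular it is positive, and SGD does move to $w+\eta x$. ∎

On the same data, Prop. 1 bounds the average loss of a tuned Reptile by a quantity tending to $V\sqrt{2/n}$ as $T\to\infty$. Moreover, $u_t$ minimizes the empirical risk of dataset $t$. If the points are resampled uniformly from each dataset, Thm. 4 applies and gives a limit of order at most $V\sqrt{\log(n+1)/n}$ for a step of that order. The failure is thus caused by the order of the points.

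## 7 Conclusion and Future Work

For independent data within tasks, the guarantee of [4] is attained up to a constant by SGD with no bias and no meta-algorithm, and its second term is improved by a factor $\sqrt n$. We determined the worst-case rate of this method over all schedules. With many tasks, what remains for meta-learning to gain in the worst case is a factor of order $\sqrt{\log n}$. A damped outer update gains it, while the uniformly averaged inner algorithm of [4] cannot gain it with any bias.

Our lower bound does not cover step sizes that depend on the data, momentum or weight decay. Our upper bound concerns the average over tasks, and we do not know the transfer risk of the final iterate $h_{T+1}$. It would also be useful to quantify the gap between continual SGD and meta-learning for dependent data, between the two cases treated in Secs. 5 and 6.

## Appendix

App. A proves the benchmark of Sec. 2, and App. B proves the two halves of Thm. 2.

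## A Proof of Prop. 1

*Lower bound.* For $\xi\in\{\pm1\}^d$ and $r\ge0$, consider the task with $x$ uniform on the standard basis and $y=r\langle x,\xi\rangle/\sqrt d$. Its unique minimizer has norm $r$. If $\xi$ is uniform, then on each unobserved coordinate any predictor has expected error at least $r/\sqrt d$. If at most $d/2$ coordinates are observed, the expected excess risk is at least $r/(2\sqrt d)$.

For the first term, take $r=V$ and $d=2n$, and draw a new $\xi$ for each task. This environment has mean zero and variance $V^2$. For the second term, take $r=M$ and $d=2nT$, and use one $\xi$ for all tasks. Each value of $\xi$ gives an environment of variance zero. The bound holds on average over $\xi$, and hence for some $\xi$. Both arguments apply to $\mathcal E_{n,T}$ and to $\varepsilon_T$.

*Upper bound.* Let $\Delta=w_{t,n+1}-h_t$, so that $h_{t+1}=h_t+\Delta/2$. By the usual one-step inequality, $2\eta$ times the regret on task $t$ is at most
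$$\|h_t-u_t\|^2-\|h_t+\Delta-u_t\|^2+\eta^2n .$$
This equals
$$2\|h_t-h\|^2-2\|h_{t+1}-h\|^2+2\langle\Delta,u_t-h\rangle-\tfrac12\|\Delta\|^2+\eta^2n .$$
Since $2\langle\Delta,u_t-h\rangle-\frac12\|\Delta\|^2\le2\|u_t-h\|^2$, summing over $t$ proves the regret bound. For the risk bound, set $h=\mathsf m$ and $u_t=w_{\mu_t}$, take expectations, apply Jensen's inequality and optimize over $\eta$. ∎

## B Proof of Thm. 2

Unrolling (1) gives
$$w_{k+1}=h-\frac1{\lambda k}\sum_{i=1}^kg_i. \tag{13}$$

### B.1 Upper Bound

Fix a task, translate so that $h=0$, and put $r=\|w_\mu\|$. Let $s_k=g_k+\lambda w_k$. By (13), $\|s_k\|\le2$.

From $\|s_k-\lambda w_k\|\le1$ we get $\|s_k\|^2\le1+2\lambda\langle s_k,w_k\rangle$. The update also gives
$$\frac{2\lambda\langle s_k,w_k\rangle}k=\lambda^2\big(\|w_k\|^2-\|w_{k+1}\|^2\big)+\frac{\|s_k\|^2}{k^2}.$$
Therefore
$$\sum_{k=1}^n\frac{\|s_k\|^2}k\le\log n+1+\frac{4\pi^2}6\le\log n+8. \tag{14}$$

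Let $u$ minimize $H(w)=f_\mu(w)+\frac\lambda2\|w\|^2$, and put $D_k=\mathbb E\|w_k-u\|^2$. Strong convexity of $H$ gives the two inequalities
$$\mathbb EH(w_k)-H(u)\le\frac{\lambda(k-1)}2D_k-\frac{\lambda k}2D_{k+1}+\frac{\mathbb E\|s_k\|^2}{2\lambda k},$$
$$D_{k+1}\le\Big(1-\frac2k\Big)D_k+\frac4{\lambda^2k^2}.$$
Write $\bar w=\bar w_{h,\lambda}$. The first inequality, together with (14) and Jensen's inequality, yields
$$\mathbb EH(\bar w)-H(u)\le\frac{\log n+8}{2\lambda n}.$$
The second yields $D_{k+1}\le4/(\lambda^2k)$ by induction.

Since $-\lambda u\in\partial f_\mu(u)$, we have $\|u\|\le1/\lambda$ and
$$0\le f_\mu(u)\le\lambda\langle u,w_\mu-u\rangle\le\lambda\|u\|(r-\|u\|).$$
Hence $\|u\|\le r$ and $f_\mu(u)\le\lambda r^2/4$. Moreover,
$$\mathbb E\|\bar w-u\|\le\frac1{\lambda n}\Big(1+\sum_{k=1}^{n-1}\frac2{\sqrt k}\Big)\le\frac4{\lambda\sqrt n}.$$
Using $\|u\|^2-\|\bar w\|^2\le2\|u\|\,\|\bar w-u\|$, we conclude that
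$$\mathbb Ef_\mu(\bar w)\le\frac{\lambda r^2}4+\frac{\log n+8}{2\lambda n}+\frac{4r}{\sqrt n}.$$
Take $h=\mathsf m$, average over the tasks and optimize over $\lambda$. The result is
$$V\sqrt{\frac{\log n+8}{2n}}+\frac{4V}{\sqrt n}=(1+o(1))\,V\sqrt{\frac{\log n}{2n}}.$$

### B.2 Lower Bound

Fix $b\in(0,1/10)$ and $\lambda>0$. Below, $C_b$ denotes constants that depend only on $b$. Put $r=V/\sqrt b$ and $s=\min\{1,\lambda r/2\}$. We use a one-dimensional environment with two kinds of task.

- With probability $b$, the task is *distant*. It has $x=s$ and $y=\sigma sr$ for a uniform sign $\sigma$, and its minimizer is $\sigma r$.
- With probability $1-b$, the task is *noisy*. It has $x=1$, and its label is $0$ with probability $(1+b)/2$ and $3/\lambda$ otherwise. Its minimizer is $0$, and $f_\mu(w)\ge bw$ for all $w$.

This environment has mean zero and variance $V^2$. Let $h$ be any bias, and put $\theta=\lambda h$.

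*Distant tasks.* By (13), $|\bar w-h|\le s/\lambda\le r/2$. Averaging over $\sigma$, the distant tasks contribute at least
$$bs\big(\max\{r,|h|\}-r/2\big)\ge\tfrac12bs\max\{r,|h|\}$$
to the excess risk. If $s=1$, this is at least $\sqrt b\,V/2$. If $s<1$ and $|\theta|>b^2$, it is at least $b^{5/2}V/4$. Both quantities exceed the claimed bound once $n$ is large in terms of $b$. We may therefore assume that $s=\lambda r/2$ and $|\theta|\le b^2$. The distant tasks then contribute at least $\lambda V^2/4$.

*The noisy task.* By (13), all iterates are smaller than $3/\lambda$. Let $\xi_k=1$ if the $k$-th label is $0$, and $\xi_k=-1$ otherwise, so that $\mathbb E\xi_k=b$. We always have $g_k\le\xi_k$. Moreover, $g_k=\xi_k$ when $w_k>0$, and $g_k=-1$ when $w_k<0$.

Define $S_k=\lambda kw_{k+1}$. Then $S_0=0$ and $S_k=S_{k-1}+\theta-g_k$. This sequence increases whenever it is negative, so $S_k\ge-2$. Considering the last time at which it was nonpositive, we also get
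$$S_k\le2+\max_{0\le l\le k}\ \sum_{i=k-l+1}^k(\theta-\xi_i).$$
The summands are independent with mean at most $-b/2$. By Hoeffding's inequality, a sum of $l\ge1$ of them exceeds $u\ge0$ with probability at most $e^{-ub/2-lb^2/8}$. A union bound over $l$ shows that $Z_k=S_k+4$ satisfies $\sup_k\mathbb EZ_k^2\le C_b$.

Since $Z_{k+1}\ge Z_k+\theta-\xi_{k+1}\ge0$, we have
$$\mathbb EZ_{k+1}^2\ge\mathbb EZ_k^2-2(b-\theta)\,\mathbb EZ_k+1-b^2 .$$
As $b-\theta\le b(1+b)$, this implies
$$b\,\mathbb ES_k\ge\frac{1-9b}2-\frac{\mathbb EZ_{k+1}^2-\mathbb EZ_k^2}{2(1+b)} .$$
Summation by parts bounds $\sum_{k<n}(\mathbb EZ_{k+1}^2-\mathbb EZ_k^2)/k$ above by $\sup_k\mathbb EZ_k^2$. Hence, on the noisy task,
$$\mathbb Ef_\mu(\bar w)\ge b\,\mathbb E\bar w=\frac b{\lambda n}\Big(\theta+\sum_{k=1}^{n-1}\frac{\mathbb ES_k}k\Big)\ge\frac{(1-9b)\log n-C_b}{2\lambda n}.$$

*Conclusion.* Add the two contributions and apply the AM–GM inequality. For $n$ large in terms of $b$, the excess transfer risk is at least
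$$V\sqrt{\frac{(1-b)\big((1-9b)\log n-C_b\big)}{2n}}$$
for every $\lambda$ and every $h$. Let $n\to\infty$ and then $b\to0$. ∎
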